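\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lex}{\ge_{\mathrm{lex}}}

\title{The Boundary of Tractability in Games of Ordered Preference:\\
A Dichotomy for Monotone Quadratic Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game of ordered preference (GOOP), every player minimizes a list of objectives lexicographically. Optimality conditions of polynomial size are known for these games, but they do not tell us when an equilibrium exists or can be found in polynomial time. We answer these questions for monotone quadratic GOOPs on polytopes through two conditions on the matrices of the inner levels, which we call \emph{neutrality} and \emph{rigidity}. Neutral GOOPs include those with a convex potential at every level. They always have an equilibrium, and we compute one exactly in polynomial time. Rigid GOOPs include two-player zero-sum games. Under private constraints, we find an equilibrium of such a game, or show that there is none, in polynomial time. Both running times are polynomial in the number of levels.

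Unless $\mathrm{P}=\mathrm{NP}$, no other class is tractable, in the following sense. Take any class of inner hierarchies closed under direct sums, changes of variables and truncation, and let the outermost level be an arbitrary monotone game. If the class is neither entirely neutral nor entirely rigid, deciding existence is NP-complete. In particular, monotone quadratic GOOPs are NP-complete with two players and two levels. Without monotonicity, we give a sharp condition on each player's analytic, partially convex objectives under which weighted-sum equilibria accumulate only at GOOP equilibria. For quadratic data, the equilibrium problem is PPAD-complete under this condition, and a single player who violates it can make existence NP-hard.
\end{abstract}

\section{Introduction}

A decision-maker with strictly ranked objectives accepts no loss in a more important objective in return for a gain in a less important one. Automated driving, where safety comes before traffic rules and traffic rules before comfort, is a standard example \cite{zanardi,penlington}. A single decision-maker can solve the levels one after another \cite{isermann}. Alternatively, the levels can be merged into a weighted sum, with weights that are finite \cite{hajieghrary}, vanishing \cite{penlington} or infinitesimal \cite{fiaschi}.

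\emph{Games of ordered preference} (GOOPs) \cite{goop} couple several such decision-makers. The set of choices that are optimal for a player's important objectives now depends on the other players, and it can jump. As a result, equilibria may fail to exist even in zero-sum matrix games, as Fishburn observed \cite{fishburn}. For finite games, later work gives existence conditions \cite{buergin} and a bilinear programming characterization \cite{lahiri}, and shows that solving the levels in sequence need not produce an equilibrium \cite{rass}. Iterated best response has been used for driving games \cite{zanardi,approx}. To our knowledge, none of this work gives a polynomial-time test for existence, even in the zero-sum case.

Our starting point is the paper of Lee, Li, Peters, Bakirtzis and Fridovich-Keil \cite{source}. The nested Karush--Kuhn--Tucker (KKT) conditions of \cite{goop} grow exponentially with the number of levels. Lee et al.\ replace them by a reduced system of polynomial size, compare the two systems for quadratic games, and propose a locally convergent interior-point method. This leaves open whether the small system has a solution, and whether one can be found efficiently. Monotone quadratic games with linear constraints are the natural test case, because with one level they always have an equilibrium and are solvable in polynomial time.

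In this paper, we determine which of these games remain tractable under ordered preferences. We prove three groups of results.
First, we give exact algorithms, polynomial in the numbers of players, variables and levels, for two classes of monotone quadratic GOOPs on rational polytopes. The \emph{neutral} class contains games with convex potentials and allows shared constraints. The \emph{rigid} class contains two-player zero-sum games and requires private constraints.
Second, we prove a dichotomy in the spirit of Schaefer's theorem \cite{schaefer}. Among classes of inner hierarchies closed under three natural operations, with the outermost level an arbitrary monotone game, these are the only two maximal tractable classes unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:main}). With shared constraints, only the neutral class remains. Thus potential games and zero-sum games are each tractable at any depth, while their sums are NP-complete at depth two.
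Third, we drop monotonicity and allow analytic objectives that are convex in each player's own variable. We characterize the hierarchies that guarantee existence against single-level opponents, whatever their linear terms and polyhedral constraints. For quadratic data, a GOOP made of such hierarchies reduces exactly to one single-level game with the same variables (Theorems~\ref{thm:weights} and~\ref{thm:converse}).

\section{Games of Ordered Preference}

This section fixes the solution concept and records the optimality conditions that we need. We keep the notation of \cite{source} where possible.

\subsection{Generalized Nash Equilibria of Convex GOOPs}

Player $i\in[N]$ controls $z^i\in\R^{n^i}$. We write $z=(z^i,z^{\neg i})\in\R^n$, and $y^i$ denotes the $i$th block of any $y\in\R^n$. The player has objectives $J^i_1,\dots,J^i_K$. The \emph{innermost} level $K$ has the highest priority and the \emph{outermost} level $1$ has the lowest. Shorter lists are padded with zero objectives at the innermost end.

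\begin{assumption}\label{ass:convex}
The joint feasible set $\Z\subset\R^n$ is nonempty, compact and convex. Each $J^i_k$ is continuously differentiable on $\R^n$ and convex in $z^i$.
\end{assumption}

The constraints are \emph{shared} in general, and \emph{private} if $\Z$ is a product over the players. For $z\in\Z$ and $k=K,\dots,1$, put
\begin{equation}\label{eq:nested}
\Z^i_K(z^{\neg i})=\{x:(x,z^{\neg i})\in\Z\},\qquad
\Z^i_{k-1}(z^{\neg i})=\operatorname*{arg\,min}_{x\in\Z^i_k(z^{\neg i})}J^i_k(x,z^{\neg i}).
\end{equation}

\begin{definition}[GOOP equilibrium]
A point $z\in\Z$ is an \emph{equilibrium} if $z^i\in\Z^i_0(z^{\neg i})$ for all $i$. It is a \emph{$\delta$-equilibrium} if each $z^i$ is within $\ell_\infty$-distance $\delta$ of $\Z^i_0(z^{\neg i})$.
\end{definition}

All sets in \eqref{eq:nested} are nonempty, compact and convex. Local minimizers are therefore global, and these equilibria are the local GOOP equilibria of \cite{source}.

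Existence fails in very small examples. Let two players choose $u,v\in[-1,1]$, with $J^1_2=-J^2_2=uv$ and $J^1_1=-J^2_1=u$. The inner level forces $u=v=0$. The first player is then indifferent at that level and moves to $u=-1$.

\subsection{Exact Optimality Conditions for Quadratic GOOPs}

A GOOP is \emph{quadratic} if $\Z=\{z:Gz\ge g\}$ is a polytope and
\[
\nabla_{z^i}J^i_k(z)=F_k(z)^i,\qquad F_k(z)=Q_kz+q_k .
\]
The matrix $G$ has $m$ rows, and $G_i$ consists of its columns for player $i$. Equalities, such as linear dynamics, are written as pairs of inequalities. Private constraints are given by a block-diagonal $G$. In computational statements all data are rational, and $L$ is their total bit size.

Let $\hat Q_k$ be the block-diagonal part of $Q_k$, which is symmetric and positive semidefinite. Define
\begin{equation}
S_k=Q_k+Q_k^\top,\qquad R_k=\sum_{\ell\ge k}\hat Q_\ell,\qquad
W_k=\ker R_k=\bigcap_{\ell\ge k}\ker\hat Q_\ell ,
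\end{equation}
with $R_{K+1}=0$ and $W_{K+1}=\R^n$. We write $R^i_k$ for the $i$th diagonal block of $R_k$. The space $W_k$ is a product over the players. It collects the directions in which each player's objectives at levels $k,\dots,K$ are affine. The game is \emph{monotone} if every $S_k$ is positive semidefinite. In that case
\begin{equation}\label{eq:flat}
\hat Q_kd=0\quad\Longrightarrow\quad S_kd=0 ,
\end{equation}
because each single-player component $\tilde d$ of $d$ has $\tilde d^\top S_k\tilde d=2\tilde d^\top\hat Q_k\tilde d=0$.

The variational inequality $\VI(F,T)$ asks for $w\in T$ with $F(w)^\top(z-w)\ge0$ for all $z\in T$. We use three known facts about it.
\begin{enumerate}[label=(V\arabic*),nosep]
\item A solution exists if $F$ is continuous and $T$ is nonempty, compact and convex \cite{fp}.
\item If $F$ is rational, affine and monotone and $T=\{z:Az\ge b\}$ is a nonempty rational polytope, an exact solution can be found in polynomial time. Indeed, it suffices to solve the convex quadratic program $\min\{z^\top F(z)-b^\top\gamma: F(z)=A^\top\gamma,\ \gamma\ge0,\ Az\ge b\}$ \cite{ktk}.
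\item Without monotonicity, the problem in (V2) belongs to PPAD; see \cite{fhhh}.
\end{enumerate}
We also use standard bounds on the size of solutions of linear systems \cite{schrijver}.

Write $y\lex0$ if $y=0$ or the first nonzero entry of $y$ is positive. Such vectors form a convex cone. Lexicographically nonnegative multipliers are classical in linear programming \cite{isermann}, and the next lemma is their quadratic version. Here $\odot$ is the entrywise product.

\begin{lemma}[Lexicographic multipliers]\label{lem:kkt}
In a quadratic GOOP, let $z\in\Z$ and $1\le k\le K+1$. Then $z^i\in\Z^i_{k-1}(z^{\neg i})$ if and only if there are $\psi^i_\ell\in\R^{n^i}$ and $\gamma^i_\ell\in\R^m$, for $k\le\ell\le K$, such that
\begin{equation}\label{eq:kkt}
F_\ell(z)^i=R^i_{\ell+1}\psi^i_\ell+G_i^\top\gamma^i_\ell,\quad
\gamma^i_\ell\odot(Gz-g)=0,\quad
(\gamma^i_{K,r},\dots,\gamma^i_{k,r})\lex0\ \ (r\in[m]).
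\end{equation}
For any such multipliers, let $I$ be the set of rows whose list in \eqref{eq:kkt} is nonzero. Then
\begin{equation}\label{eq:tieset}
\Z^i_{k-1}(z^{\neg i})=\bigl\{x\in\Z^i_K(z^{\neg i}):R^i_k(x-z^i)=0,\ (G_i(x-z^i))_I=0\bigr\}.
\end{equation}
\end{lemma}

Let $E_k=\{z\in\Z:z^i\in\Z^i_{k-1}(z^{\neg i})\text{ for all }i\}$ be the set of equilibria of levels $k,\dots,K$. Thus $E_{K+1}=\Z$, and $E_1$ is the equilibrium set of the game.

\begin{corollary}[Small equilibria]\label{cor:small}
There is a polynomial $p$ such that, in every rational quadratic GOOP, each nonempty $E_k$ contains a point of bit size at most $p(L)$. Rational points are dense in $E_k$, and deciding whether $E_1\ne\emptyset$ is in NP.
\end{corollary}

These two results, and all later ones stated without proof, are proved in Appendix~\ref{app}.

\begin{remark}[Relation to the reduced KKT system]\label{rem:reduced}
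In the reduced system of \cite{source}, the total multiplier of row $r$ at level $k$ has the form $\gamma_{k,r}+\sum_{\ell>k}\phi_{k,\ell,r}\gamma_{\ell,r}$, with $\gamma\ge0$ and $\phi$ free. Lists of this form are exactly the lexicographically nonnegative ones. For quadratic GOOPs, Lemma~\ref{lem:kkt} therefore shows that the primal solutions of the reduced system are exactly the equilibria. Our upper and lower bounds apply to solving that system as well.
\end{remark}

\section{A Complexity Dichotomy for Monotone Quadratic GOOPs}

We call $(Q_2,\dots,Q_K)$, together with the partition of the variables among the players, the \emph{hierarchy} of a quadratic GOOP. It omits the outermost matrix, the linear terms and the constraints. All hierarchies in this section and the next are rational and monotone.

\subsection{Neutral and Rigid Hierarchies}

\begin{definition}\label{def:nr}
A hierarchy is \emph{neutral} if, for every $k\ge2$,
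\begin{equation}\label{eq:neutral}
e^\top Q_kd=0\qquad\text{for all }d\in W_k,\ e\in W_{k+1}.
\end{equation}
It is \emph{rigid} if, for every $k\ge2$ and every $d\in\mathbb{Q}^n$,
\begin{equation}\label{eq:rigid}
(d^i)^\top(Q_\ell d)^i=0\ \text{ for all }i\in[N],\ \ell\ge k
\qquad\Longrightarrow\qquad d\in W_k .
\end{equation}
\end{definition}

Neutrality says that moves in $W_k$ do not change anyone's level-$k$ incentives in the directions that the inner levels may leave open. Rigidity will imply that, under private constraints, two points of $E_k$ differ only by a move in $W_k$. The conditions are hierarchical relatives of two classical notions, namely positive semidefinite-plus matrices \cite{fp} and column adequate matrices \cite{cps}.

By \eqref{eq:flat}, a hierarchy is neutral whenever $\ker S_k\subseteq\ker Q_k$ for all $k\ge2$. This covers cocoercive games and games with a convex potential at each inner level, where $Q_k$ is symmetric.

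Summing the products in \eqref{eq:rigid} over $i$ gives $d^\top S_\ell d=0$. Hence a hierarchy is rigid whenever $\ker S_k\subseteq\ker\hat Q_k$ for all $k\ge2$. This covers every game with $S_k=2\hat Q_k$. Examples are two-player convex--concave zero-sum games, including matrix games in mixed strategies, and networks of pairwise zero-sum interactions with additional private convex quadratic costs.

Neither condition implies the other. For two scalar players and $K=2$, the matrix $\bigl[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\bigr]$ is only neutral, and $\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]$ is only rigid. Neutrality and both sufficient conditions can be checked by linear algebra. We do not claim an efficient test for rigidity in general.

\subsection{Classification of Hereditary Classes}

\begin{definition}[Hereditary class]
A class $\mathcal H$ of hierarchies is \emph{hereditary} if it is closed under the following operations.
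\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Direct sum:} place two hierarchies side by side on disjoint sets of players, padding the shorter one with zero matrices at the innermost end.
\item \emph{Change of variables:} replace every $Q_k$ by $V^\top Q_kV$, where $V=\operatorname{diag}(V^1,\dots,V^N)$ is rational. The blocks may be rectangular, and a block with no columns removes its player.
\item \emph{Truncation:} delete $Q_2$ and renumber the remaining matrices.
\end{enumerate}
An \emph{$\mathcal H$-game} is a rational monotone quadratic GOOP whose hierarchy lies in $\mathcal H$. Its monotone outermost matrix $Q_1$, linear terms and polytope are arbitrary.
\end{definition}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\mathcal H$ be a hereditary class of rational monotone hierarchies.
\begin{enumerate}[label=(\alph*),nosep]
\item If all members of $\mathcal H$ are neutral, every $\mathcal H$-game has an equilibrium, and one can be computed exactly in polynomial time.
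\item If all members are rigid, every $\mathcal H$-game with private constraints has a convex, possibly empty, equilibrium set. In polynomial time one can compute an exact equilibrium or determine that none exists.
\item If some member is not neutral and some member is not rigid, deciding whether an $\mathcal H$-game has an equilibrium is NP-complete, even with box constraints.
\item If some member is not neutral, the same problem is NP-complete with shared constraints.
\end{enumerate}
In (c) and (d), it is NP-hard even to distinguish games with an equilibrium from games with no $\frac14$-equilibrium, when $\Z\subseteq[-1,1]^n$ and $Q_1$ is skew-symmetric.
\end{theorem}

\begin{proof}
Parts (a) and (b) are Theorems~\ref{thm:neutral} and~\ref{thm:rigid} below. The hardness statements are proved in Appendix~\ref{app}.
\end{proof}

Each of the three operations preserves \eqref{eq:neutral} and \eqref{eq:rigid}; for a change of variables, note that $W_k$ is replaced by its preimage under $V$. So if $\mathrm P\ne\mathrm{NP}$, there are exactly two maximal tractable hereditary classes under private constraints, and exactly one under shared constraints. Neutrality also settles existence for each fixed list of matrices.

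\begin{corollary}[Existence criterion]\label{cor:exist}
Fix the matrices $Q_1,\dots,Q_K$ of a rational monotone quadratic GOOP. An equilibrium exists for all linear terms and all nonempty polytopes if and only if the hierarchy is neutral.
\end{corollary}

The hard games of Theorem~\ref{thm:main} have many players, because direct sums never merge players. In the class of all monotone games, two players are enough.

\begin{proposition}[Two players and two levels]\label{prop:two}
Existence of an equilibrium is NP-complete for monotone quadratic GOOPs with two players, two levels and private constraints. This holds even if the outer level is zero-sum and the inner level is a common convex cost plus a single zero-sum term $\pm uv$ in two scalar variables.
\end{proposition}

Deleting the term $\pm uv$ makes these games neutral, and deleting the common cost makes them rigid.

\section{Polynomial-Time Algorithms and Their Analysis}

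Both algorithms solve $K$ single-level monotone problems, from the innermost level outward. They differ in what they carry from one level to the next.

\subsection{Neutral GOOPs}

In a neutral game, any variational solution of one level can be kept. The outer levels then choose within a polytope on which the players' ties are preserved.

\begin{algo}[Neutral hierarchies]\label{alg:neutral}
Set $T_K=\Z$. For $k=K,\dots,1$, compute a solution $w_k$ of $\VI(F_k,T_k)$ and set
\[
T_{k-1}=\{z\in T_k: z-w_k\in W_k,\ F_k(w_k)^\top(z-w_k)=0\}.
\]
Return $w_1$.
\end{algo}

\begin{theorem}\label{thm:neutral}
For a monotone quadratic GOOP with a neutral hierarchy, Algorithm~\ref{alg:neutral} returns an equilibrium. For rational data, it can be implemented in time polynomial in $L$.
\end{theorem}

\subsection{Rigid GOOPs}

In a rigid game, an outer level can rule out some equilibria of the inner levels, or all of them. We therefore carry a description of the whole set $E_k$, which need not be closed. The only nonconvex part of \eqref{eq:kkt} is complementarity. We make it linear by first computing quantities that are constant on $E_k$.

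The resulting systems are solved by the following lemma. Its propagation argument is the one used for Horn disjunctive linear relations \cite{jb}.

\begin{lemma}[Lexicographic linear feasibility]\label{lem:lexlp}
Suppose we are given a rational polyhedron $\Pi$ and rational affine maps $\lambda_1,\dots,\lambda_m$ with vector values. In polynomial time we can decide whether some $y\in\Pi$ satisfies $\lambda_r(y)\lex0$ for all $r$. If so, we can find a solution whose support $\{r:\lambda_r(y)\ne0\}$ contains the support of every solution.
\end{lemma}

\begin{algo}[Rigid hierarchies, private constraints]\label{alg:rigid}
Set $\Omega_{K+1}=\Z$, $a_{K+1}=0$ and $I=\emptyset$. For $k=K,\dots,1$, do the following.
\begin{enumerate}[nosep]
\item Let $T_k=\{z\in\Z:R_{k+1}z=a_{k+1},\ (Gz-g)_I=0\}$.
\item Compute a solution $w$ of $\VI(F_k,T_k)$. Keep only $b_k=S_kw$ and $c_k=w^\top Q_kw$.
\item Obtain $\Omega_k$ from $\Omega_{k+1}$ by adding variables $\psi_k\in\R^n$ and $\gamma_k\in\R^m$, with the constraints
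\begin{gather}
F_k(z)=R_{k+1}\psi_k+G^\top\gamma_k,\qquad
(\gamma_{K,r},\dots,\gamma_{k,r})\lex0\quad(r\in[m]),\label{eq:om1}\\
S_kz=b_k,\qquad c_k+q_k^\top z=a_{k+1}^\top\psi_k+g^\top\gamma_k.\label{eq:om2}
\end{gather}
\item Apply Lemma~\ref{lem:lexlp} to $\Omega_k$. If it is empty, report that no equilibrium exists. Otherwise let $z_k$ be the primal part of the solution found, let $I$ be its support, and set $a_k=R_kz_k$.
\end{enumerate}
Return $z_1$.
\end{algo}

\begin{theorem}\label{thm:rigid}
Consider a rational monotone quadratic GOOP with a rigid hierarchy and private constraints. Its equilibrium set is convex. Algorithm~\ref{alg:rigid} returns an equilibrium, or correctly reports that there is none, in time polynomial in $L$.
\end{theorem}

In particular, existence of a mixed equilibrium in a lexicographic zero-sum matrix game is decidable in polynomial time, for any number of rational payoff matrices.

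\section{From Monotone GOOPs to Nonmonotone and Nonquadratic GOOPs}

Without monotonicity, a single level is already PPAD-hard \cite{cdt}. The appropriate question is then whether ordered preferences are harder than ordinary ones. We answer it one player at a time.

\begin{assumption}\label{ass:analytic}
Assumption~\ref{ass:convex} holds, all objectives are real analytic on $\R^n$, and $\Z=\{z:g_r(z)\ge0,\ r\in[m]\}$ with each $g_r$ concave and real analytic on $\R^n$.
\end{assumption}

\begin{definition}[Persistent ties]\label{def:ties}
Player $i$ has \emph{persistent ties} if the following holds for all $k\ge2$, $z\in\R^n$ and $d\in\R^{n^i}$. If $t\mapsto J^i_\ell(z^i+td,z^{\neg i})$ is affine for every $\ell\ge k$, then $d^\top\nabla_{z^i}J^i_\ell$ is constant on $\R^n$ for every $\ell\ge k$.
\end{definition}

Analytic objectives that are jointly convex in $z$ have persistent ties, by Lemma~\ref{lem:line}. The objectives of the random test problems in \cite{source} are of this kind. In a quadratic GOOP, all players have persistent ties exactly when $W_k\subseteq\ker Q_k^\top$ for every $k\ge2$.

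For $\varepsilon>0$, let $\Gamma_\varepsilon$ be the single-level game on $\Z$ with objectives $\sum_k\varepsilon^{K-k}J^i_k$. Up to scaling, this is the weighted baseline of \cite{goop}.

\begin{theorem}[Reduction to one level]\label{thm:weights}
Suppose that Assumption~\ref{ass:analytic} holds and that every player has persistent ties.
\begin{enumerate}[label=(\alph*),nosep]
\item Every accumulation point, as $\varepsilon\to0$, of equilibria of $\Gamma_\varepsilon$ is an equilibrium of the GOOP. In particular, an equilibrium exists.
\item Suppose also that the GOOP is rational and quadratic. One can compute in polynomial time a rational $\varepsilon_0>0$ such that any rational solution of $\VI(\sum_k\varepsilon_0^{K-k}F_k,\Z)$ can be converted in polynomial time into an exact GOOP equilibrium. Finding an equilibrium of such games is PPAD-complete.
\end{enumerate}
\end{theorem}

Part (a) rests on the structure of faithfully convex functions \cite{rockafellar}, whose role in parametric optimization is developed in \cite{bank}. Part (b) uses symbolic perturbation, as in asymptotic linear programming \cite{jeroslow}.

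Persistence of ties does not depend on linear terms or constraints. The next theorem shows that no weaker condition of this kind on an individual player guarantees existence.

\begin{theorem}[Sharpness]\label{thm:converse}
Let a player controlling $x$ have objectives $J_1(x,y),\dots,J_K(x,y)$ that are real analytic everywhere and convex in $x$, and suppose that its ties are not persistent. One can add linear functions of $x$ to these objectives and confine $x$ to a segment so that the resulting player $P$ has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item Some game between $P$ and one single-level opponent has no equilibrium.
\item Existence of an equilibrium is NP-hard for games consisting of $P$ and single-level opponents.
\end{enumerate}
In both cases, each opponent minimizes a jointly convex quadratic function on a fixed segment.
\end{theorem}

\section{Conclusion}

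For monotone quadratic GOOPs, the number of preference levels does not determine tractability. Neutral games, and rigid games with private constraints, are solvable in polynomial time at any depth. Every other hereditary class is NP-complete once the outermost level may be any monotone game. Without monotonicity, persistent ties separate the analytic, partially convex hierarchies for which weighted sums always work in the limit from those that can destroy existence.

Our polynomial-time results require quadratic objectives and linear constraints. We have not treated nonconvex constraints, such as collision avoidance, or coupling constraints that differ from player to player. The cost of approximating equilibria of monotone GOOPs with polynomial objectives of higher degree is a natural next question.

\appendix
\section{Supplementary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
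We use downward induction on $k$. For $k=K+1$ there are no multipliers and both claims are trivial.

Assume the lemma for $k+1$. Either side of the equivalence for $k$ implies that $z^i\in\Z^i_k(z^{\neg i})$ and that multipliers exist for the levels $\ell>k$. Fix any such multipliers, and let $I'$ be their set of nonzero rows. These rows are active at $z$. By the induction hypothesis, $\Z^i_k(z^{\neg i})$ is the polyhedron \eqref{eq:tieset} defined by $R^i_{k+1}$ and $I'$.

The KKT conditions are necessary and sufficient for minimizing a smooth convex function on a polyhedron. Hence $z^i\in\Z^i_{k-1}(z^{\neg i})$ if and only if
\[
F_k(z)^i=R^i_{k+1}\psi^i_k+G_i^\top\gamma^i_k
\]
for some $\psi^i_k$ and some $\gamma^i_k$ that vanishes on inactive rows and is nonnegative outside $I'$. These are exactly the conditions that \eqref{eq:kkt} adds at level $k$.

When they hold, every $z^i+d\in\Z^i_k(z^{\neg i})$ satisfies
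\[
J^i_k(z^i+d,z^{\neg i})-J^i_k(z)=\tfrac12d^\top(R^i_k-R^i_{k+1})d+\sum_{r\notin I'}\gamma^i_{k,r}(G_id)_r .
\]
Each term is nonnegative, because $\gamma^i_{k,r}>0$ only on active rows. Since $R^i_{k+1}d=0$, the sum vanishes exactly when $R^i_kd=0$ and $(G_id)_I=0$. This is \eqref{eq:tieset}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
For each player and each row, choose one of the following alternatives: the list of multipliers is zero; or the row is active, and the first nonzero entry of the list is positive and has a specified position. Each choice turns \eqref{eq:kkt} and $Gz\ge g$ into a rational system of linear equations and weak or strict inequalities, of size polynomial in $L$. The set $E_k$ is the union of the projections of their solution sets. A solvable system of this kind has a solution of polynomial size, and its rational solutions are dense in its solution set. For $k=1$, such a solution is an NP certificate.
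\end{proof}

\begin{proof}[Proof of the hardness statements in Theorem~\ref{thm:main}]
Membership in NP is Corollary~\ref{cor:small}. We extract one gadget from each violated condition and then combine copies of the two. All linear terms at levels $k\ge2$ are zero.

\medskip\noindent\textbf{Step 1: a test gadget.}
Take a member of $\mathcal H$ that is not neutral, and let $k$ be the largest level at which \eqref{eq:neutral} fails. The spaces $W_k$ and $W_{k+1}$ are rational and are products over the players. So there are rational $d\in W_k$ and $e\in W_{k+1}$, each supported on one player, with $e^\top Q_kd\ne0$. The two players differ, because $\hat Q_kd=0$. By \eqref{eq:flat}, $d^\top Q_ke=-e^\top Q_kd$. After rescaling first $e$ and then $d$, we have
\[
d^\top Q_kd=0,\qquad d^\top Q_ke=1,\qquad e^\top Q_kd=-1,\qquad e^\top Q_ke=c\in[0,1].
\]
For $\ell>k$, both vectors lie in $W_\ell\subseteq W_{\ell+1}$, and \eqref{eq:neutral} holds at level $\ell$. Hence $Q_\ell$ vanishes as a bilinear form on their span.

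Substitute $z=ud+ve$ and truncate until level $k$ becomes level $2$. We obtain a member of $\mathcal H$ with two scalar players. At level $2$, the owner of $u$ minimizes $uv$ and the owner of $v$ minimizes $-uv+cv^2/2$. All deeper levels vanish. We impose $u,v\in[-1,1]$. The point $u=v=0$ is an equilibrium of these inner levels.

We claim that, whatever the outermost objectives are, every $\frac14$-equilibrium satisfies
\begin{equation}\label{eq:test}
v=0,\qquad |u|\le\tfrac14 .
\end{equation}
If $u\ne0$, the unique best reply $v$ has the sign of $u$ and modulus at least $|u|$. If $v>0$, the best reply $u$ is $-1$. Then $u\le-\frac34$, and so $v\le-\frac12$, a contradiction. The case $v<0$ is symmetric. Thus $v=0$, which in turn forces $|u|\le\frac14$. The same argument gives $u=v=0$ at an exact equilibrium.

\medskip\noindent\textbf{Step 2: a choice gadget.}
We construct a game with a distinguished player, who controls $(x^+,x^-)\in[0,1]^2$, and with two properties.
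\begin{enumerate}[label=(C\arabic*),nosep]
\item At every feasible point, the set $\Z^i_1$ of the distinguished player is $\{(x^+,x^-)\in[0,1]^2:x^+-x^-=\alpha\}$ for some number $\alpha$.
\item For each of $(x^+,x^-)=(1,0)$ and $(0,1)$, some equilibrium of the inner levels has this value.
\end{enumerate}

For (c), take a member of $\mathcal H$ and a rational $d$ violating \eqref{eq:rigid}. After increasing $k$ if necessary, we have $\hat Q_kd\ne0$. After truncating, we have $k=2$. Substitute $z^i=\xi_id^i$ with $\xi_i\in[-1,1]$. The resulting $N\times N$ matrices $B_\ell$ satisfy
\[
(B_\ell\one)_i=(d^i)^\top(Q_\ell d)^i=0\qquad(i\in[N],\ \ell\ge2),
\]
and $(B_2)_{jj}>0$ for some $j$. Make player $j$ distinguished, and substitute $\xi_j=x^+-x^-$. Its inner objectives depend on its own variables only through $\xi_j$, and the one at level $2$ is strictly convex in $\xi_j$. This gives (C1). At $\xi=\pm\one$, the gradients of all inner objectives with respect to their owners' variables vanish. Each player then minimizes all its inner objectives simultaneously, which gives (C2).

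For (d), use two players, controlling $(x^+,x^-)\in[0,1]^2$ and $\xi\in[-1,1]$, with zero inner objectives and the shared constraint $x^+-x^-=\xi$. This hierarchy lies in $\mathcal H$, as it arises from the test gadget by a change of variables with $V=0$. Properties (C1) and (C2) are immediate.

\medskip\noindent\textbf{Step 3: the reduction.}
Exact cover by three-element sets is NP-complete even if no element lies in more than three sets \cite[Problem SP2]{gj}. Given an instance, take a choice gadget for each set $s$. Consider the affine functions
\[
x^+_s+x^-_s-1\quad\text{for each set }s,\qquad
\sum_{s\ni o}x^+_s-1\quad\text{for each element }o,
\]
and call them $h_1(x),h_2(x),\dots$. Take a test gadget $(u_j,v_j)$ for each $h_j$. The direct sum of all gadgets lies in $\mathcal H$.

At the outermost level, the owner of $u_j$ minimizes $u_jh_j(x)$, and the owner of $(x_s^+,x_s^-)$ minimizes
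\begin{equation}\label{eq:outer}
x^+_s+x^-_s-\sum_ju_jh_j(x).
\end{equation}
All other outermost objectives are zero. The matrix $Q_1$ is skew-symmetric, so this is an $\mathcal H$-game. It is built in polynomial time, since the gadgets do not depend on the instance.

Suppose an exact cover exists. Set $(x^+_s,x^-_s)=(1,0)$ for its sets and $(0,1)$ for the others, complete the choice gadgets by (C2), and set $u=v=0$. This is an equilibrium of the inner levels. By (C1), the distinguished players have no choice left. All other players are indifferent at level $1$, because every $h_j(x)$ vanishes. Hence the point is an equilibrium.

Conversely, consider a $\frac14$-equilibrium. By \eqref{eq:test}, $v_j=0$, so the inner levels leave the whole interval $[-1,1]$ to the owner of $u_j$. If $h_j(x)\ne0$, its unique best reply is $1$ or $-1$, which contradicts $|u_j|\le\frac14$. Thus all $h_j(x)$ vanish.

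The derivative of \eqref{eq:outer} in the direction $(1,1)$ is at least $2-\frac14(2+3)>0$. By (C1), the best reply of each distinguished player therefore has a zero coordinate, and so $\min(x^+_s,x^-_s)\le\frac14$. Since $x^+_s+x^-_s=1$, each $x^+_s$ is within $\frac14$ of $0$ or $1$. Rounding changes each sum $\sum_{s\ni o}x^+_s=1$ by at most $\frac34$ and makes it an integer. The rounded vector is therefore an exact cover.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exist}]
Sufficiency follows from Theorem~\ref{thm:neutral}. For necessity, take $k,d,e$ as in Step 1 above. Let $\Z=\{ud+ve:u,v\in[-1,1]\}$, let $q_{k-1}=d$, and let all other linear terms vanish. Levels $k,\dots,K$ force $u=v=0$ and leave the owner of $u$ indifferent on $[-1,1]$. Its objective at level $k-1$ has derivative $d^\top d>0$ at the origin, so the origin is not an equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
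Deciding whether a nonempty rational polytope $\Xi\subseteq[-1,1]^\nu$ contains a vector with entries $\pm1$ is NP-complete, as it encodes exact cover. Player 1 controls $x^+,x^-\in[0,1]^\nu$ and $v\in[-1,1]$. Player 2 controls $\xi\in\Xi$ and $u\in[-1,1]$. With $\Phi=\frac12\|x^+-x^--\xi\|^2$ and $\sigma=\one^\top(x^++x^-)$, set
\[
J^1_2=\Phi-uv,\qquad J^2_2=\Phi+uv,\qquad J^1_1=-J^2_1=\sigma+u(\nu-\sigma).
\]
Both levels are monotone. The equilibria of the inner level are the points with $x^+-x^-=\xi$ and $u=v=0$. At such a point, player 1 may choose any $x^\pm$ with difference $\xi$, and is optimal at level $1$ exactly when $\sigma=\|\xi\|_1$. Player 2 must keep $\xi$ but may choose any $u$, and $u=0$ is optimal exactly when $\sigma=\nu$. Hence an equilibrium exists if and only if $\|\xi\|_1=\nu$ for some $\xi\in\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
Each $T_{k-1}$ contains $w_k$, so all the variational inequalities are solvable by (V1). Any two points of $T_k$ differ by a vector of $W_{k+1}$.

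\medskip\noindent\textbf{Step 1: correctness.}
We show by downward induction on $k\ge1$ that
\begin{equation}\label{eq:slice}
\Z^i_k(z^{\neg i})=\{x:(x,z^{\neg i})\in T_k\}\qquad\text{for all }z\in T_k,\ i\in[N].
\end{equation}
For $k=K$ this is the definition. Assume it for some $k\ge2$, and let $z\in T_{k-1}$ and $z'\in T_k$. Since $z-w_k\in W_k$ and $z'-z\in W_{k+1}$, neutrality gives
\[
F_k(z)^\top(z'-z)=F_k(w_k)^\top(z'-z)=F_k(w_k)^\top(z'-w_k)\ge0 .
\]
If $z'$ differs from $z$ only in block $i$, it follows that
\[
J^i_k(z')-J^i_k(z)=F_k(w_k)^\top(z'-w_k)+\tfrac12(z'-z)^\top\hat Q_k(z'-z).
\]
Both terms are nonnegative, and both vanish exactly when $z'\in T_{k-1}$. This proves \eqref{eq:slice} for $k-1$.

Finally, $w_1$ solves $\VI(F_1,T_1)$. By convexity, each $w_1^i$ minimizes $J^i_1(\cdot,w_1^{\neg i})$ on the corresponding slice of $T_1$. By \eqref{eq:slice}, $w_1$ is an equilibrium.

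\medskip\noindent\textbf{Step 2: running time.}
We must prevent bit sizes from compounding over the $K$ rounds. Scale the input to be integral. We maintain a description
\[
T_k=\{z\in\Z:(Gz-g)_I=0,\ R_{k+1}z=R_{k+1}w_{k+1}\},
\]
starting from $I=\emptyset$ and $w_{K+1}=0$. Find a solution of $\VI(F_k,T_k)$ by (V2), and let $A\supseteq I$ be its set of active rows. The linear system
\[
w\in T_k,\quad (Gw-g)_A=0,\quad F_k(w)=R_{k+1}\psi+G^\top\gamma,\quad
\gamma_r\ge0\ (r\notin I),\quad\gamma_r=0\ (r\notin A)
\]
is feasible, and each of its solutions gives a solution $w$ of $\VI(F_k,T_k)$. Its coefficient matrix is integral and involves only the input. Its subdeterminants are therefore bounded by some $\Delta=2^{\mathrm{poly}(L)}$ that does not depend on $k$.

By linear programming, compute a solution $(w_k,\psi,\gamma)$ that is given by Cramer's rule from a nonsingular square subsystem, with the remaining coordinates zero. The common denominator of $w_k$ is at most $\Delta$ times that of $w_{k+1}$, and hence at most $\Delta^K$. As $w_k$ lies in the polytope $\Z$, its bit size is polynomial in $L$.

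For $z\in T_k$ we have $F_k(w_k)^\top(z-w_k)=\sum_{r\notin I}\gamma_r(Gz-g)_r$, a sum of nonnegative terms. So $T_{k-1}$ has a description of the same form, with the support of $\gamma$ added to $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lexlp}]
Keep a pointer into each list $\lambda_r$, initially at its first entry. Call $r$ \emph{live} while its pointer has not passed the last entry. Let $\Pi'$ be the subset of $\Pi$ on which all entries before the pointers vanish and all entries at the pointers are nonnegative. Initially $\Pi'$ contains every solution.

If $\Pi'$ is empty, report infeasibility. If the entry at some pointer vanishes on all of $\Pi'$, advance that pointer; the new $\Pi'$ still contains every solution. Both tests are linear programs, and the number of advances is at most the total length of the lists.

When neither case applies, choose for each live $r$ a point of $\Pi'$ at which the entry at its pointer is positive. Return the average of these points, or any point of $\Pi'$ if no $r$ is live. This is a solution whose support is the set of live indices. The other lists vanish at every solution.
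\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Since $G$ is block diagonal, a player needs multipliers only for its own rows. We can therefore stack the conditions \eqref{eq:kkt} over the players. Let $\Lambda_k$ be the set of solutions $(z,\psi_k,\gamma_k,\dots,\psi_K,\gamma_K)$ of the stacked conditions with $z\in\Z$. By Lemma~\ref{lem:kkt}, its projection onto $z$ is $E_k$.

We prove the following by downward induction, for each $k$ that the algorithm reaches.
\begin{enumerate}[label=(\roman*),nosep]
\item $\Omega_k=\Lambda_k$. In particular, $\Lambda_k$ is convex.
\item If $k\le K$ and $d$ is the difference of two points of $E_k$, then $(d^i)^\top(Q_kd)^i=0$ for all $i$.
\item If $k\ge2$, then $R_kz=a_k$ for all $z\in E_k$.
\end{enumerate}
These are trivial for $k=K+1$. Assume them at all levels above $k$. Since the algorithm has not stopped, $E_{k+1}\ne\emptyset$.

\medskip\noindent\textbf{Step 1: a common set of deviations.}
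We claim that
\begin{equation}\label{eq:sandwich}
E_{k+1}\subseteq T_k\subseteq\prod_{i}\Z^i_k(z^{\neg i})\qquad\text{for every }z\in E_{k+1}.
\end{equation}
Let $z\in E_{k+1}$, and extend it to a point of $\Lambda_{k+1}$. By (iii), $R_{k+1}z=a_{k+1}$. Suppose that some row $r\in I$ were inactive at $z$. Average this point with the solution found in the previous round. At the average, row $r$ is inactive and has a nonzero list of multipliers. This contradicts the convexity of $\Lambda_{k+1}$. Hence $z\in T_k$.

The second inclusion follows from \eqref{eq:tieset}, because $I$ contains the support of the multipliers of $z$ and the constraints are private.

\medskip\noindent\textbf{Step 2: invariants.}
The set $T_k$ is a nonempty product of polytopes, since $G$ and $R_{k+1}$ are block diagonal. By \eqref{eq:sandwich}, every point of $E_k$ solves $\VI(F_k,T_k)$.

Let $z$ and $z+d$ be any two solutions of this variational inequality. As $T_k$ is a product, we have $(d^i)^\top F_k(z)^i\ge0\ge(d^i)^\top F_k(z+d)^i$. Thus $(d^i)^\top(Q_kd)^i\le0$ for each $i$. The sum of these numbers is $\frac12d^\top S_kd\ge0$, so they all vanish and $S_kd=0$. This proves (ii). It also shows that $S_kz=S_kw=b_k$ on $E_k$.

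\medskip\noindent\textbf{Step 3: linear complementarity conditions.}
Consider a point of $\Lambda_{k+1}$, together with $(\psi_k,\gamma_k)$, that satisfies \eqref{eq:om1} and $S_kz=b_k$. From $S_k(z-w)=0$ we get $z^\top Q_kz=c_k$. Multiplying the equation in \eqref{eq:om1} by $z$ and using $R_{k+1}z=a_{k+1}$ gives
\[
\gamma_k^\top(Gz-g)=c_k+q_k^\top z-a_{k+1}^\top\psi_k-g^\top\gamma_k .
\]
If row $r$ is inactive, then $\gamma_{\ell,r}=0$ for all $\ell>k$, and so $\gamma_{k,r}\ge0$. The left side is thus a sum of nonnegative terms. Hence the second equation in \eqref{eq:om2} is equivalent to $\gamma_k\odot(Gz-g)=0$. This gives $\Omega_k\subseteq\Lambda_k$. By Step 2, the equation $S_kz=b_k$ holds on $\Lambda_k$, so the reverse inclusion holds too. This proves (i).

\medskip\noindent\textbf{Step 4: rigidity.}
Let $k\ge2$, and let $d$ be the difference of two rational points of $E_k$. As $E_k\subseteq E_\ell$ for $\ell\ge k$, property (ii) supplies the hypothesis of \eqref{eq:rigid}. Therefore $R_kd=0$. Rational points are dense in $E_k$ by Corollary~\ref{cor:small}, so $R_kz$ is constant on $E_k$. This proves (iii) and completes the induction.

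If the algorithm stops early at level $k$, then $E_1\subseteq E_k=\emptyset$. Otherwise it returns a point of $E_1$. In both cases $E_1$ is convex.

\medskip\noindent\textbf{Step 5: running time.}
Apart from the input and $I$, round $k$ uses only $a_\ell,b_\ell,c_\ell$ for $\ell>k$. These equal $R_\ell z$, $S_\ell z$ and $z^\top Q_\ell z$ for \emph{every} $z$ in the nonempty set $E_\ell$. By Corollary~\ref{cor:small}, their sizes in lowest terms are bounded by one fixed polynomial in $L$. Each round therefore takes time polynomial in $L$, by (V2) and Lemma~\ref{lem:lexlp}.
\end{proof}

The remaining proofs use a standard property of convex analytic functions.

\begin{lemma}\label{lem:line}
Let $f$ be convex and real analytic on a Euclidean space. If $f$ is affine on a nondegenerate segment with direction $d$, then $d^\top\nabla f$ is constant on the whole space.
\end{lemma}

\begin{proof}
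By analyticity, $f(\bar z+td)=f(\bar z)+\sigma t$ for all $t\in\R$, where $\bar z$ is a point of the segment. For any $z$, convexity gives $f(\bar z)+\sigma t\ge f(z)+\nabla f(z)^\top(\bar z+td-z)$ for all $t$. Hence $d^\top\nabla f(z)=\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
(a) Each $\Gamma_\varepsilon$ has an equilibrium by (V1), and $\Z$ is compact. Let $z_\nu\to z$, where $z_\nu$ is an equilibrium of $\Gamma_{\varepsilon_\nu}$ and $\varepsilon_\nu\to0$.

Suppose that $z$ is not a GOOP equilibrium. Then $z^i\in\Z^i_k(z^{\neg i})\setminus\Z^i_{k-1}(z^{\neg i})$ for some $i$ and $k$. Choose $d\in\R^n$, supported on block $i$, with $z^i+2d^i\in\Z^i_{k-1}(z^{\neg i})$. By convexity, $J^i_k(z+d)<J^i_k(z)$.

For $\ell>k$, the function $J^i_\ell$ is constant on the segment $[z,z+2d]$, and by analyticity on the whole line. Persistence of ties then gives $J^i_\ell(z_\nu+d)=J^i_\ell(z_\nu)$ for all $\nu$ and all $\ell>k$.

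Next, $z_\nu+d\in\Z$ for large $\nu$. Indeed, if $g_r(z+d)>0$, then $g_r(z_\nu+d)>0$ eventually. If $g_r(z+d)=0$, then $g_r$ vanishes on $[z,z+2d]$, because it is concave and nonnegative there. In that case Lemma~\ref{lem:line} gives $g_r(z_\nu+d)=g_r(z_\nu)\ge0$.

The deviation from $z_\nu$ to $z_\nu+d$ is not profitable in $\Gamma_{\varepsilon_\nu}$. Dividing by $\varepsilon_\nu^{K-k}$, we obtain
\[
0\le\sum_{\ell\le k}\varepsilon_\nu^{k-\ell}\bigl(J^i_\ell(z_\nu+d)-J^i_\ell(z_\nu)\bigr)
\longrightarrow J^i_k(z+d)-J^i_k(z)<0,
\]
a contradiction.

\medskip
(b) Scale the input to be integral. With $z=z^+-z^-$ and $y=(z^+,z^-,\gamma,s)\ge0$, write the equations
\[
\sum_k\varepsilon^{K-k}F_k(z)=G^\top\gamma,\qquad Gz-s=g
\]
as $M(\varepsilon)y=b(\varepsilon)$. Every entry of $[M\ b]$ is an integer polynomial in $\varepsilon$ of degree less than $K$. Let $C\ge1$ bound the sum of the absolute values of the coefficients of each entry. The corresponding sum for any minor is at most $H=(n+m)!\,C^{n+m}$. Put $\varepsilon_0=1/(2H)$. On $(0,\varepsilon_0]$, every minor either vanishes identically or has the sign of its lowest nonzero coefficient.

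Given a solution of the variational inequality at $\varepsilon_0$, let $A$ be its set of active rows. Delete the variables $\gamma_r$ for $r\notin A$ and $s_r$ for $r\in A$. The remaining system is feasible at $\varepsilon_0$. For any $\varepsilon>0$, each of its solutions gives an equilibrium of $\Gamma_\varepsilon$.

By linear programming, find a maximal set of independent rows and a feasible basis at $\varepsilon_0$. The signs of all minors are constant on $(0,\varepsilon_0]$. So are the ranks of the remaining matrix and of its augmented matrix, and so are the signs of the basic variables. The basic solution $y(\varepsilon)$ is therefore feasible on this whole interval.

Its coordinates are ratios of polynomials of degree at most $K(n+m)$, which we compute by interpolation. The primal part $z(\varepsilon)$ stays in $\Z$, so it has a finite limit as $\varepsilon\to0$. This limit is read off from the lowest-order coefficients, and it is an equilibrium by (a).

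Membership in PPAD now follows from (V3). For $K=1$, Definition~\ref{def:ties} imposes no condition. The class thus contains all bimatrix games, and the problem is PPAD-hard \cite{cdt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\textbf{Step 1: a player who detects zero.}
Let $k\ge2$ be the largest level at which Definition~\ref{def:ties} fails, with witness $(\bar x,\bar y)$ and direction $d$. By maximality, $d^\top\nabla_xJ_\ell$ is constant for $\ell>k$, so $d^\top\nabla_xJ_k$ is not constant. Add linear functions of $x$ so that $J_k,\dots,J_K$ are constant on the line $(\bar x+td,\bar y)$. For $\ell>k$, the derivative $d^\top\nabla_xJ_\ell$ now vanishes everywhere.

If $d^\top\nabla_xJ_k(\bar x+td,y)$ vanished for all $t$ and $y$, then Lemma~\ref{lem:line}, applied to each $J_k(\cdot,y)$, would give $d^\top\nabla_xJ_k\equiv0$. Hence there is $e\neq0$ such that the analytic function
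\[
\varphi(t,s)=d^\top\nabla_xJ_k(\bar x+td,\bar y+se)
\]
is not identically zero, although $\varphi(\cdot,0)\equiv0$. Write $\varphi=s^\rho\chi$, with $\rho\ge1$, $\chi$ analytic and $\chi(\cdot,0)\not\equiv0$. Choose a nondegenerate rectangle $[t_0,t_1]\times[0,s_1]$ on which $\chi$ has no zero.

Confine $x$ and $y$ to the corresponding segments. Reparametrize them affinely by $t,s\in[0,1]$, keeping $s=0$ at $\bar y$ and orienting $t$ so that $J_k$ is strictly increasing in $t$ whenever $s>0$. At $s=0$, levels $k,\dots,K$ are constant in $t$. Add a linear function of $x$ to $J_{k-1}$ so that it is strictly decreasing in $t$ at $s=0$. The unique best reply of the resulting player $P$ is
\[
t=1\ \text{ if }s=0,\qquad t=0\ \text{ if }s>0 .
\]

\medskip\noindent\textbf{Step 2: nonexistence.}
For a number $w\in[0,1]$, let the owner of $y$ minimize $(s-(t+w)/2)^2$. If $w>0$, then $t=0$ and $s=w/2$ is an equilibrium. If $w=0$, then $t=1$ leads to $s>0$ and $t=0$ leads to $s=0$, so there is no equilibrium. This proves (a).

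\medskip\noindent\textbf{Step 3: hardness.}
As in \cite{gz}, we use the hardness of finding an ordinary equilibrium with a prescribed property. A player who controls a scalar in $[0,1]$, and minimizes its squared distance to an affine function $h$ of the other variables, replies with $[h]=\min(1,\max(0,h))$. Given a formula in conjunctive normal form, introduce such players to enforce
\[
a_j=[a_j'],\quad a_j'=[a_j],\quad p_j=[2a_j-1],\quad p_{\neg j}=[1-2a_j]
\]
for each Boolean variable $j$, and
\[
u_C=\Bigl[1-\sum_{\lambda\in C}p_\lambda\Bigr]\ \text{ for each clause }C,\qquad
w=\Bigl[1-\sum_Cu_C\Bigr].
\]
A satisfying assignment, used as the vector $a=a'$, gives $w=1$. Conversely, if $w>0$, then every $u_C<1$, so every clause contains a literal $\lambda$ with $p_\lambda>0$. At most one of $p_j$ and $p_{\neg j}$ is positive, so these literals extend to a satisfying assignment. By Step 2, the combined game has an equilibrium if and only if the formula is satisfiable.
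\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bank} B.~Bank, J.~Guddat, D.~Klatte, B.~Kummer, and K.~Tammer, \emph{Non-Linear Parametric Optimization}, Akademie-Verlag, 1982.

\bibitem{buergin} V.~B\"urgin, \emph{Distribution-valued games: Overview, analysis, and a segmentation-based approach}, arXiv:2103.13876, 2021.

\bibitem{cdt} X.~Chen, X.~Deng, and S.-H.~Teng, \emph{Settling the complexity of computing two-player Nash equilibria}, J. ACM, 56 (2009).

\bibitem{cps} R.~W.~Cottle, J.-S.~Pang, and R.~E.~Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

\bibitem{approx} P.~de las Heras Molins, E.~Roy-Almonacid, D.~H.~Lee, L.~Peters, D.~Fridovich-Keil, and G.~Bakirtzis, \emph{Approximate solutions to games of ordered preference}, arXiv:2507.11021, 2025.

\bibitem{fp} F.~Facchinei and J.-S.~Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.

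\bibitem{fiaschi} L.~Fiaschi and M.~Cococcioni, \emph{A non-Archimedean interior point method for solving lexicographic multi-objective quadratic programming problems}, arXiv:2110.15658, 2021.

\bibitem{fhhh} A.~Filos-Ratsikas, K.~A.~Hansen, K.~H{\o}gh, and A.~Hollender, \emph{PPAD-membership for problems with exact rational solutions: A general approach via convex optimization}, in Proc. STOC, 2024.

\bibitem{fishburn} P.~C.~Fishburn, \emph{On the foundations of game theory: The case of non-Archimedean utilities}, Internat. J. Game Theory, 1 (1971/72), pp.~65--71.

\bibitem{gj} M.~R.~Garey and D.~S.~Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{gz} I.~Gilboa and E.~Zemel, \emph{Nash and correlated equilibria: Some complexity considerations}, Games Econom. Behav., 1 (1989), pp.~80--93.

\bibitem{hajieghrary} H.~Hajieghrary, B.~Walter, C.~Shinde, M.~Hurtado, and J.~Lopez, \emph{Weight certificates for convex multi-objective MPC: Geometric characterization, $\ell^1$ construction, and $\ell^2$ foreclosure}, arXiv:2608.12520, 2026.

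\bibitem{isermann} H.~Isermann, \emph{Linear lexicographic optimization}, OR Spektrum, 4 (1982), pp.~223--228.

\bibitem{jeroslow} R.~G.~Jeroslow, \emph{Asymptotic linear programming}, Oper. Res., 21 (1973), pp.~1128--1141.

\bibitem{jb} P.~Jonsson and C.~B\"ackstr\"om, \emph{A unifying approach to temporal constraint reasoning}, Artificial Intelligence, 102 (1998), pp.~143--155.

\bibitem{ktk} M.~K.~Kozlov, S.~P.~Tarasov, and L.~G.~Khachiyan, \emph{The polynomial solvability of convex quadratic programming}, USSR Comput. Math. Math. Phys., 20 (1980), pp.~223--228.

\bibitem{lahiri} S.~Lahiri, \emph{Pair-valued bi-matrix games and lexicographic equilibrium strategy profiles}, engrXiv preprint 7699, 2026.

\bibitem{source} D.~H.~Lee, J.~Li, L.~Peters, G.~Bakirtzis, and D.~Fridovich-Keil, \emph{Breaking exponential complexity in games of ordered preference: A tractable reformulation}, arXiv:2603.26950, 2026.

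\bibitem{goop} D.~H.~Lee, L.~Peters, and D.~Fridovich-Keil, \emph{You can't always get what you want: Games of ordered preference}, arXiv:2410.21447, 2024.

\bibitem{penlington} M.~Penlington, A.~Zanardi, L.~Fiaschi, and E.~Frazzoli, \emph{Lexicographic descent: A gradient-based approach to optimize totally ordered rulebooks via parametric scalarization}, arXiv:2409.11199.

\bibitem{rass} S.~Rass, S.~K\"onig, S.~Schauer, V.~B\"urgin, J.~Epperlein, and F.~Wirth, \emph{On game theory using stochastic tail orders}, arXiv:2108.00680, 2021.

\bibitem{rockafellar} R.~T.~Rockafellar, \emph{Ordinary convex programs without a duality gap}, J. Optim. Theory Appl., 7 (1971), pp.~143--148.

\bibitem{schaefer} T.~J.~Schaefer, \emph{The complexity of satisfiability problems}, in Proc. STOC, 1978.

\bibitem{schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{zanardi} A.~Zanardi, E.~Mion, M.~Bruschetta, S.~Bolognani, A.~Censi, and E.~Frazzoli, \emph{Urban driving games with lexicographic preferences and socially efficient Nash equilibria}, IEEE Robot. Autom. Lett., 6 (2021).

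\end{thebibliography}
\end{document}
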